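\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\weak}{\xrightarrow{\mathcal{D}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{An elementary proof of the normal limit of likelihood ratio tests for many groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Dette and D\"ornemann for the likelihood ratio test of independence of a growing number of blocks of a normal vector. The characteristic function of the statistic is evaluated by a second order Taylor expansion and a telescoping sum, without any special functions. The method also yields the other three limit theorems of these authors under their original assumptions.
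\end{abstract}

Keywords: likelihood ratio test, high-dimensional inference, Wishart determinant

AMS subject classification: 62H15, 62H10

\section{Introduction}\label{sec1}

The chi-square approximations for Gaussian likelihood ratio tests [see \cite{muirhead1982} or \cite{anderson2003}] fail when the dimension is comparable to the sample size. In this regime the log-likelihood ratios are asymptotically normal, as \cite{jiangyang2013} and \cite{jiangqi2015} showed for a fixed number of groups. \cite{dd2020} let the number of groups grow as well. Their main result, Theorem \ref{thm1} below, concerns the hypothesis that a covariance matrix is block diagonal. The purpose of this paper is to prove it by elementary means.

Three methods have been used for this problem. \cite{dd2020} write the statistic as a product of independent Beta variables and apply a central limit theorem for triangular arrays. This requires a fourth moment inequality for logarithms of Beta variables from \cite{dettetomecki2019}, and the centering is then extracted from expansions of polygamma functions, harmonic sums and factorials. \cite{qietal2019}, who also allow many blocks, follow \cite{jiangyang2013} and analyze the moment generating function, which is a quotient of multivariate Gamma functions [see \cite{huqi2022} for further regimes]. \cite{doernemann2023} uses a martingale central limit theorem and covers non-normal data, under a balance condition on the block sizes.

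Our argument is closest to the second method. It starts from the classical fact, equivalent to the moment formula of \cite{wilks1935}, that the characteristic function of the log-statistic is a quotient of characteristic functions of Wishart log-determinants. By the decomposition of \cite{bartlett1933}, on which \cite{caietal2015} based their limit theorem for a single log-determinant, everything reduces to $\E(\chi_k^2)^z$ for imaginary $z$. The simplification lies in what comes next. Since $x\mapsto x^z$ is bounded, Taylor's formula and the low moments of $\chi^2_k$ give
\[
\E(\chi_k^2)^z=\exp\{F(k)-F(k-1)+O(k^{-3/2})\}
\]
with an elementary function $F$. The product over $k$ telescopes, and normality, centering and variance are read off together. There are $2p$ factors in dimension $p$, however many blocks there are, so the number of blocks never enters the error.

The results are stated in Sections \ref{sec2} and \ref{sec3}, with the numbering of the arXiv version of \cite{dd2020}. The complete proof of Theorem \ref{thm1} is in Sections \ref{sec41} and \ref{sec42}. The rest of Section \ref{sec4} treats the three companion theorems, two of which are stated without proof in that version.

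\section{One sample problems}\label{sec2}

\subsection{Independence of many blocks}

Let $X_1,\ldots,X_n$ be independent $\mathcal N(\mu,\Sigma)$ vectors in $\R^p$, with $\Sigma$ positive definite. Split the coordinates into $q_n$ blocks of sizes $p_1,\ldots,p_{q_n}$, which depend on $n$, and partition $\Sigma=(\Sigma_{jk})$ and
$\hat\Sigma=\frac1n\sum_{l=1}^n(X_l-\overline X)(X_l-\overline X)^\top$ accordingly. The hypothesis
\begin{equation}\label{H1}
H_0:\ \Sigma_{jk}=0\quad\text{for all } j\ne k
\end{equation}
has the likelihood ratio
\[
\Lambda_n=\Big(|\hat\Sigma|\Big/\prod_{j=1}^{q_n}|\hat\Sigma_{jj}|\Big)^{n/2},
\]
where $|\cdot|$ is the determinant. We write $\weak$ for convergence in distribution as $n\to\infty$.

\begin{theorem}\label{thm1}
Suppose that $q_n\to\infty$, that $p_j/n\to\lambda_j\in(0,1)$ for each $j$, and that $p/n\to c=\sum_{j=1}^\infty\lambda_j<1$. Under \eqref{H1},
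\[
\frac2n\log\Lambda_n-s_n\weak\mathcal N(0,\sigma^2),
\]
where
\begin{align*}
\sigma^2&=2\log\Big((1-c)^{-1}\prod_{j=1}^\infty(1-\lambda_j)\Big),\\
s_n&=\sum_{j=1}^{q_n}(n-p_j-1)\log\big(1-\tfrac{p_j}{n-1}\big)-(n-p-1)\log\big(1-\tfrac p{n-1}\big)-\frac{\sigma^2}4 .
\end{align*}
\end{theorem}

\begin{remark}
The limits $\lambda_j$ serve only to identify $\sigma^2$. Formula \eqref{main} below holds for arbitrary block sizes if $\limsup p/n<1$. Passing to subsequences, it gives $(\frac2n\log\Lambda_n-\mu_n)/\sigma_n\weak\mathcal N(0,1)$ whenever also $\liminf\sigma_n>0$, with $\mu_n$ and $\sigma_n$ as defined there. This includes a growing number of equal blocks with $p/n\to c\in(0,1)$. Such extensions are known, and \cite{qietal2019} and \cite{huqi2022} also study regimes with $p/n\to0$ or $p/n\to1$, which we do not consider.
\end{remark}

\subsection{Linear hypotheses in regression}

Let $X_k\sim\mathcal N(\beta z_k,\Sigma)$, $1\le k\le n$, be independent vectors in $\R^p$, where $\Sigma$ is positive definite and the known vectors $z_1,\ldots,z_n$ span $\R^q$. Write $\beta=(\beta_1,\beta_2)$, with $q_1$ and $q_2=q-q_1$ columns. For a given matrix $\beta_{01}$, consider
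\begin{equation}\label{H2}
H_0:\ \beta_1=\beta_{01}.
\end{equation}
Here $\Lambda_n=(|\hat\Sigma|/|\hat\Sigma_0|)^{n/2}$, where $n\hat\Sigma$ and $n\hat\Sigma_0$ are the matrices of residual sums of squares and products in the full model and under \eqref{H2}. Put $a=n-q$ and $b=n-q_2$.

\begin{theorem}\label{thm2}
Suppose that $p\to\infty$, $p/q_1\to y_1\in(0,\infty)$ and $p/a\to y_2\in(0,1)$. Under \eqref{H2}, $\frac2n\log\Lambda_n-s_n\weak\mathcal N(0,\sigma^2)$, where
\begin{align*}
\sigma^2&=2\log\frac1{1-y_2}-2\log\frac{y_1+y_2}{y_1+y_2-y_1y_2},\\
s_n&=(b-1)\log\frac{a-1}{b-1}+q_1\log\frac{a-p-1}{a-1}+(b-p-1)\log\frac{b-p-1}{a-p-1}+\frac{\sigma^2}4 .
\end{align*}
\end{theorem}

\begin{remark}
For $y_1<1$, asymptotic normality was obtained by \cite{baietal2013} from random matrix theory. \cite{heetal2018} treat this test by multivariate Gamma functions.
\end{remark}

\section{Problems with $q$ samples}\label{sec3}

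For $1\le j\le q$, take a sample of size $n_j$ from $\mathcal N(\mu_j,\Sigma_j)$ in $\R^p$, with $\Sigma_j$ positive definite and all $n=\sum_jn_j$ observations independent. Let $A_j$ be the matrix of centered sums of squares and products of the $j$th sample, let $A=\sum_jA_j$, and let $B$ be the corresponding matrix of the pooled sample, centered at the overall mean. We abbreviate
\begin{gather*}
v(x)=\log\frac x{x-p},\qquad \omega(x)=(x-p)v(x),\\
b_j=\Big(n_j-p-\frac32\Big)\log\frac{n_j-2}{n_j-p-2}+p\log\frac{n_j-2}{n_j-1}.
\end{gather*}
The centerings below are exactly those of \cite{dd2020}, with logarithms collected. In both theorems the assumptions force $\min_j(n_j-p)\to\infty$, so all terms are defined for large $n$.

\subsection{Equality of covariance matrices}

For the hypothesis
\begin{equation}\label{H3}
H_0:\ \Sigma_1=\cdots=\Sigma_q
\end{equation}
the modified likelihood ratio is
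\[
\tilde\Lambda_{n,1}=\prod_{j=1}^q|A_j/(n_j-1)|^{(n_j-1)/2}\Big/|A/(n-q)|^{(n-q)/2}.
\]

\begin{theorem}\label{thm3}
Suppose that $p\to\infty$, $p=o(n-q)$, $q=o(\sqrt{p(n-q)})$,
\[
\limsup_{n\to\infty}\max_j\frac p{n_j-1}<1
\quad\text{and}\quad
\frac12\sum_{j=1}^q\frac{(n_j-1)^2}{p(n-q)}v(n_j-1)-\frac12\to\sigma^2>0 .
\]
Under \eqref{H3}, $(\log\tilde\Lambda_{n,1}-\tilde s_n)/\sqrt{p(n-q)}\weak\mathcal N(0,\sigma^2)$, where
\[
\tilde s_n=\sum_{j=1}^q\frac{n_j-1}2\,b_j-\frac{n-q}2\,\omega(n-q).
\]
\end{theorem}

\begin{remark}
The proof first produces the centering $c_n$ in \eqref{cn}, which is the one found by \cite{jiangyang2013} for fixed $q$. By \eqref{compare}, it differs from $\tilde s_n$ by $o(\sqrt{p(n-q)})$. The two are therefore interchangeable in Theorem \ref{thm3}, contrary to what Remark 3.1(b) in the arXiv version of \cite{dd2020} suggests. For this test under more general growth conditions see \cite{guoqi2021}.
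\end{remark}

\subsection{Equality of normal distributions}

For the hypothesis
\begin{equation}\label{H4}
H_0:\ \mu_1=\cdots=\mu_q,\quad\Sigma_1=\cdots=\Sigma_q
\end{equation}
the likelihood ratio is $\Lambda_n=\prod_{j=1}^q|A_j/n_j|^{n_j/2}\big/|B/n|^{n/2}$.

\begin{theorem}\label{thm4}
Suppose that $p\to\infty$, $p=o(n)$, $q=o(\sqrt{pn})$,
\[
\limsup_{n\to\infty}\max_j\frac p{n_j}<1
\quad\text{and}\quad
\frac12\sum_{j=1}^q\frac{n_j^2}{pn}v(n_j-1)-\frac12\to\sigma^2>0 .
\]
Under \eqref{H4}, $(\log\Lambda_n-\tilde s_n)/\sqrt{pn}\weak\mathcal N(0,\sigma^2)$, where
\begin{align*}
\tilde s_n={}&\sum_{j=1}^q\frac{n_j}2\Big\{b_j+p\log\frac{n_j-1}{n_j}\Big\}\\
&+\frac n2\Big\{p\log\frac{n(n-2)}{(n-q)(n+q-3)}-\omega(n-q)+\omega\big(\tfrac{n-2}2\big)-\omega\big(\tfrac{n+q-3}2\big)\Big\}.
\end{align*}
\end{theorem}

\section{Proofs}\label{sec4}

\subsection{Gaussian determinants}\label{sec41}

A \emph{Gaussian matrix} is a matrix with independent $\mathcal N(0,1)$ entries. The first lemma is classical, and we include its proof for completeness.

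\begin{lemma}\label{lem1}
Let $G$ be an $m\times d$ Gaussian matrix, $d\le m$.
\begin{itemize}
\item[(a)] The column space of $G$ is independent of $G^\top G$.
\item[(b)] $|G^\top G|$ is a product of independent variables with distributions $\chi^2_m,\ldots,\chi^2_{m-d+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $Q$ be a uniformly distributed orthogonal matrix, independent of $G$. Then $QG$ has the law of $G$ and the Gram matrix $G^\top G$. Given $G$, its column space is uniformly distributed, and hence it is independent of this Gram matrix.

(b) By Gram--Schmidt, $|G^\top G|$ is the product over $l$ of the squared distance from the $l$th column to the span of the earlier ones. Given the earlier columns, this squared distance has distribution $\chi^2_{m-l+1}$.
\end{proof}

For $G$ as above and $z=\ii t$, $t\in\R$, put
\[
\varphi_{m,d}(z)=\E|G^\top G|^z,\qquad h(x)=(x-\tfrac12)\log x-x,\qquad F(x)=zh(x)+z^2\log x .
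\]

\begin{lemma}\label{lem2}
For each $t$ there is a constant $K$ such that, for all $d\ge1$ and $m\ge d+K$,
\begin{equation}\label{key}
\varphi_{m,d}(z)=\exp\{F(m)-F(m-d)+R\}
\end{equation}
with $|R|\le Kd(m-d)^{-3/2}$.
\end{lemma}

\begin{proof}
All constants depend only on $t$. For every $y>-1$,
\[
\big|(1+y)^z-1-zy-\tfrac12(z^2-z)y^2\big|\le C|y|^3 .
\]
This is Taylor's formula for $|y|\le\frac12$, and for $|y|>\frac12$ it holds because $|(1+y)^z|=1$. The variable $Y=\chi_k^2/k-1$ has $\E Y=0$, $\E Y^2=2/k$ and $\E Y^4=12(k+4)/k^3$, so that $\E|Y|^3=O(k^{-3/2})$. Therefore
\[
\E(\chi^2_k)^z=k^z\,\E(1+Y)^z=k^z\Big(1+\frac{z^2-z}k+O(k^{-3/2})\Big).
\]
On the other hand,
\begin{equation}\label{incr}
F(k)-F(k-1)=F'(k)-\tfrac12F''(k)+O(k^{-2})=z\log k+\frac{z^2-z}k+O(k^{-2}).
\end{equation}
Hence $\E(\chi_k^2)^z=\exp\{F(k)-F(k-1)+O(k^{-3/2})\}$ for large $k$. Multiply over $m-d<k\le m$ and use Lemma \ref{lem1}(b).
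\end{proof}

Written out, the main term in \eqref{key} is
\begin{equation}\label{explicit}
F(m)-F(m-d)=zd(\log m-1)-\big\{z(m-d-\tfrac12)+z^2\big\}\log\big(1-\tfrac dm\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}\label{sec42}

Put $m=n-1$. The matrix $n\hat\Sigma$ has the law of $\Sigma^{1/2}G^\top G\Sigma^{1/2}$, where $G=(G_1,\ldots,G_{q_n})$ is an $m\times p$ Gaussian matrix and $G_j$ has $p_j$ columns. Under \eqref{H1} the block diagonal factor $\Sigma^{1/2}$ cancels, so $\Lambda_n^{2/n}$ has the law of
\[
V=|G^\top G|\Big/\prod_j|G_j^\top G_j| .
\]
This ratio does not change when each $G_j$ is multiplied on the right by an invertible matrix. It is thus a function of the column spaces of the independent matrices $G_j$. By Lemma \ref{lem1}(a), all factors on the right of $|G^\top G|=V\prod_j|G_j^\top G_j|$ are independent, and so
\[
\varphi_{m,p}(z)=\E V^z\prod_j\varphi_{m,p_j}(z).
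\]
Fix $z=\ii t$ and insert \eqref{key} and \eqref{explicit}. Since $\sum_jp_j=p$, the terms $zd(\log m-1)$ cancel, and the remainders add up to at most $2Kp(m-p)^{-3/2}=O(n^{-1/2})$ in modulus. We obtain
\begin{equation}\label{main}
\E e^{\ii t\log V}=\exp\big\{\ii t\mu_n-\tfrac12t^2\sigma_n^2+O(n^{-1/2})\big\},
\end{equation}
where
\begin{align*}
\sigma_n^2&=2\sum_j\log\big(1-\tfrac{p_j}m\big)-2\log\big(1-\tfrac pm\big),\\
\mu_n&=\sum_j(m-p_j)\log\big(1-\tfrac{p_j}m\big)-(m-p)\log\big(1-\tfrac pm\big)-\frac{\sigma_n^2}4 .
\end{align*}
As $\mu_n-s_n=(\sigma^2-\sigma_n^2)/4$, L\'evy's continuity theorem gives the result once we know that $\sigma_n^2\to\sigma^2$. Set $p_j=0$ for $j>q_n$. Then
\[
\sum_{j\ge1}\Big|\frac{p_j}m-\lambda_j\Big|=2\sum_{j\ge1}\Big(\lambda_j-\frac{p_j}m\Big)^++\frac pm-c\to0
\]
by dominated convergence (this is Scheff\'e's argument). For large $n$, all $p_j/m$ and $\lambda_j$ lie in $[0,\frac{1+c}2]$, where $\log(1-x)$ is Lipschitz. Hence $\sigma_n^2\to\sigma^2$. \qed

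\subsection{Proof of Theorem \ref{thm2}}

The residual spaces of the two models are nested subspaces of $\R^n$ of dimensions $a$ and $b$. Expressing the errors in an adapted orthonormal basis and cancelling $\Sigma$, we see that under \eqref{H2} the statistic $\Lambda_n^{2/n}$ has the law of $U=|G_1^\top G_1|/|G^\top G|$. Here $G$ is a $b\times p$ Gaussian matrix and $G_1$ consists of its first $a$ rows. Since $U$ depends only on the column space of $G$, Lemma \ref{lem1}(a) gives $\varphi_{a,p}(z)=\E U^z\,\varphi_{b,p}(z)$.

Write $\Delta f=f(a)-f(a-p)-f(b)+f(b-p)$. By Lemma \ref{lem2},
\[
\E e^{\ii t\log U}=\exp\{\ii t\,\Delta h-t^2\Delta\log+\,O(p^{-1/2})\}.
\]
From $p/a\to y_2$ and $p/b\to y_1y_2/(y_1+y_2)$ we get $\Delta\log\to\sigma^2/2$. Moreover, $s_n=\Delta f+\sigma^2/4$ for
\[
f(x)=(x-1)\log(x-1)=h(x)-\tfrac12\log x+x-1+O(1/x).
\]
As $\Delta$ annihilates affine functions, $s_n=\Delta h+o(1)$. \qed

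\subsection{Proof of Theorems \ref{thm3} and \ref{thm4}}

In these theorems the exponents vary with $n$, so we need the dependence of $R$ on $t$. One more Taylor term provides it.

\begin{lemma}\label{lem3}
There is an absolute constant $K$ such that, for $m-d\ge K(1+t^2)$, formula \eqref{key} holds with $|R|\le K(|t|+t^4)d(m-d)^{-2}$.
\end{lemma}

\begin{proof}
Put $\tau=|t|+t^4$, so that $|t|^l\le\tau$ for $1\le l\le4$. All constants are now absolute. For $y>-1$, Taylor's formula gives
\[
\Big|(1+y)^z-\sum_{l=0}^3\binom zl y^l\Big|\le C\tau y^4\big(1+(1+y)^{-4}\big).
\]
For $Y=\chi_k^2/k-1$ and $k>16$ we have $\E Y^3=8/k^2$, $\E Y^8=O(k^{-4})$ and $\E(1+Y)^{-8}=\prod_{l=1}^8k/(k-2l)=O(1)$. By the Cauchy--Schwarz inequality,
\[
\eta:=\E(1+Y)^z-1=\frac{z^2-z}k+O(\tau k^{-2}).
\]
If $k\ge K(1+t^2)$ with $K$ large, then $\eta=O((|t|+t^2)/k)$ and $|\eta|\le\frac12$, whence $\log(1+\eta)=\eta+O(\tau k^{-2})$. The error in \eqref{incr} is also $O(\tau k^{-2})$. Now multiply over $k$ as before.
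\end{proof}

\emph{The normal limit.} For $1\le j\le q$ put $m_j=n_j-1$, and set
\begin{align*}
&w_j=m_j,\quad m_0=n-q,\quad A_0=A&&\text{for Theorem \ref{thm3}},\\
&w_j=n_j,\quad m_0=n-1,\quad A_0=B&&\text{for Theorem \ref{thm4}}.
\end{align*}
Let $w_0=\sum_{j=1}^qw_j$ and $r=\sqrt{pw_0}$. In both cases $p+q=o(r)$, and there is a $\delta>0$ such that, for large $n$ and $0\le j\le q$,
\[
m_j-p\ge\delta m_j,\qquad m_j\le w_j\le2m_j .
\]
Consider
\[
L=\sum_{j=1}^q\frac{w_j}2\log|A_j/m_j|-\frac{w_0}2\log|A_0/m_0| .
\]
By invariance we may assume that all observations are standard normal. The spaces of contrasts within the groups are mutually orthogonal, and orthogonal to the constant vector. In an adapted basis, $A_0=G^\top G$ and $A_j=G_j^\top G_j$, where $G$ is an $m_0\times p$ Gaussian matrix and $G_1,\ldots,G_q$ consist of disjoint sets of $m_1,\ldots,m_q$ of its rows. Because $w_0=\sum_{j=1}^qw_j$, the variable $L$ depends only on the column space of $G$, so it is independent of $A_0$. Thus, for fixed $t$ and $t_j=tw_j/(2r)$,
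\begin{equation}\label{rows}
\E e^{\ii tL/r}\;\E|A_0/m_0|^{\ii t_0}=\prod_{j=1}^q\E|A_j/m_j|^{\ii t_j}.
\end{equation}
Since $(1+t_j^2)/m_j\le(1+t^2)/p\to0$, Lemma \ref{lem3} applies for large $n$ to all $0\le j\le q$. With $u(x)=(x-p-\frac12)v(x)$, it yields by \eqref{explicit}
\[
\E|A_j/m_j|^{\ii t_j}=\exp\{\ii t_j(u(m_j)-p)-t_j^2v(m_j)+R_j\},
\]
where, uniformly in $j$,
\[
R_j=O\Big(\frac p{rm_j}+\frac{pm_j^2}{r^4}\Big)=O\Big(\frac1r+\frac{m_j}{pw_0}\Big).
\]
The remainders add up to $O(q/r+1/p)=o(1)$, and the terms $\ii t_jp$ cancel in \eqref{rows}. Since $w_0v(m_0)/p\to1$, the assumption defining $\sigma^2$ gives $\sum_{j=1}^qt_j^2v(m_j)-t_0^2v(m_0)\to t^2\sigma^2/2$. Consequently
\begin{equation}\label{cn}
\frac{L-c_n}r\weak\mathcal N(0,\sigma^2),\qquad c_n=\sum_{j=1}^q\frac{w_j}2u(m_j)-\frac{w_0}2u(m_0).
\end{equation}

\emph{The centerings.} Terms of order $p+q$ may be neglected. With $g(x)=(x-\frac12)\log(1-1/x)=-1+O(x^{-2})$ we have
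\[
b_j-u(m_j)=g(m_j)-g(m_j-p)=O(m_j^{-2}).
\]
Also $w_0\{\omega(m_0)-u(m_0)\}=w_0v(m_0)/2=O(p)$. Hence
\begin{equation}\label{compare}
c_n=\sum_{j=1}^q\frac{w_j}2b_j-\frac{w_0}2\omega(m_0)+O(p+q).
\end{equation}
This proves Theorem \ref{thm3}, where $L=\log\tilde\Lambda_{n,1}$.

In Theorem \ref{thm4} we have $\log\Lambda_n=L+\frac p2\sum_{j=1}^qn_j\log\frac{n_j-1}{n_j}+O(p)$. By \eqref{compare}, it suffices to show that
\[
np\log\frac{n(n-2)}{(n-q)(n+q-3)},\quad n\{\omega(n-1)-\omega(n-q)\},\quad n\big\{\omega\big(\tfrac{n-2}2\big)-\omega\big(\tfrac{n+q-3}2\big)\big\}
\]
are all $O(p+q)$. Note that $pq\le n$, and in particular $q=o(n)$. The logarithm is $O(1/n+q^2/n^2)$, so the first term is $O(p+q)$. For $x\ge n/3$ we have $\omega'(x)=v(x)-p/x=O(p^2/n^2)$, so the other two are $O(qp^2/n)=O(p)$. \qed

\end{document}
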